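# A Midpoint Proof of Convergence for Distributionally Robust Performative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When a decision shifts the distribution on which it is evaluated, a natural response is to solve a distributionally robust problem again around the shifted distribution. The main theorem of Jia, Wang, Dong and Hanasusanto states that this iteration converges linearly in three Wasserstein models. We give a short, self-contained proof. The usual argument compares the gradients of two objectives at the minimizer of one of them. We compare the objectives halfway between their minimizers, where any subgradient will do. The adversary can then be held fixed, so no worst-case value has to be differentiated. The proof covers all three models, includes a boundary case where the original argument breaks down, and improves the contraction constant in two models.

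## 1 Introduction

A price changes the demand from which the next price is estimated, and a lending rule changes the applications that the lender receives. Such problems are called *performative* [11]. Since the reaction is seldom known exactly, Jia, Wang, Dong and Hanasusanto [7] optimize against a Wasserstein ball around a reference distribution. Their algorithm, *repeated robust risk minimization*, centers the ball at the distribution induced by the previous decision. Their main theorem [7, Theorem 1] says that this update is a contraction when the reference distribution reacts weakly enough.

The difficulty is that a robust objective is itself a maximum. The standard contraction argument uses the first-order condition at a minimizer, which an arbitrary subgradient need not satisfy. The proof in [7] therefore first studies the derivatives of the robust objectives. Halfway between two minimizers, however, *every* subgradient of one objective slopes upward along the connecting segment, and *every* subgradient of the other slopes downward. It suffices to write down one subgradient that is Lipschitz in the data.

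This note makes three contributions.

1. **A Simpler Proof:** One elementary lemma and a short check for each model give the whole theorem. We use no envelope theorem, no Hessian of a robust or smoothed objective, and no transport duality.
2. **The Nonsmooth Case:** The proof applies when the dual multiplier vanishes and the objective has a kink at its minimizer. It never differentiates the loss of the third model with respect to the data.
3. **Smaller Constants:** The constant for the second model improves by a factor $J\sqrt d$. In the third model, $\max\{\beta,2D\}$ replaces $\beta+4D$.

### 1.1 Related Work

**Performative Prediction:** The contraction approach is due to Perdomo et al. [11, Theorem 3.5]. We keep its plan: bound the movement of the minimizer by the movement of the distribution, then iterate. Drusvyatskiy and Xiao [5] organize the analysis around deviation bounds for gradients and function gaps. Their loss is continuously differentiable, and their nonsmooth term is independent of the data. The argument has also been extended to saddle problems [14] and general norms [1]. Farina and Perdomo [6] allow nonsmooth losses, but obtain stability for a mixture of iterates.

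**Distributionally Robust Optimization:** Sinha et al. [12] establish smoothness of Lagrangian Wasserstein objectives through a strongly concave inner problem. Peet-Pare et al. [10] prove convergence of robust retraining under assumptions placed directly on the robust objective and the worst-case distributions.

**Stability of Minimizers:** Perturbation bounds based on quadratic growth are classical [3, Section 4.4]. Kuwaranancharoen and Sundaram [8] apply strong convexity to two functions at a common third point to locate the minimizer of their sum. Our midpoint lemma uses the same kind of inequality. We know no reference for it, but it may well be folklore. The estimate for the adversary's response is Moreau's firm nonexpansiveness of proximal maps [9], which we reprove.

Two works are closest to ours. The only proof of the full theorem that we know is [7, Appendix E]. Before applying the argument of [11], it develops three lemmas and a corollary, using softmax estimates, two Hessian computations and Danskin's theorem. Its treatment of the first model is already short, and our savings are in the other two. Wang, Wang and Johansson [13] analyze a related Lagrangian scheme, also by differentiating the robust loss. Their multiplier is a prescribed function of the decision, bounded away from zero, so their result does not cover the third model.

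### 1.2 Notation and Terminology

The norm $\|\cdot\|$ is Euclidean, or Frobenius for matrices, and $[J]=\{1,\dots,J\}$. Random variables carry a tilde. A real function $f$ on a convex set is *$m$-strongly convex* if $f-\frac m2\|\cdot\|^2$ is convex. For $\mu>0$, put

$$\operatorname{lse}_j q_j=\mu\log\sum_{j\in[J]}e^{q_j/\mu}.$$

This function of $q$ is convex [4, Section 3.1.5] and increasing in each coordinate. It satisfies $\operatorname{lse}_j(q_j-c)=\operatorname{lse}_j q_j-c$.

## 2 Preliminaries

Decisions lie in a nonempty closed convex set $\Theta\subseteq\mathbb R^d$. Each $\eta\in\Theta$ induces a finitely supported reference distribution $\hat{\mathbb P}(\eta)$. Let $V$ be the union of these supports. Its elements are the *scenarios*.

**Definition 1 (Sensitivity).** Let $W_1(\mathbb P,\mathbb P')$ be the infimum of $\mathbb E\|\tilde v-\tilde v'\|$ over all couplings of $\mathbb P$ and $\mathbb P'$. The map $\hat{\mathbb P}$ is *$\epsilon$-sensitive* if

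$$W_1(\hat{\mathbb P}(\eta),\hat{\mathbb P}(\eta'))\le\epsilon\|\eta-\eta'\|\qquad\text{for all }\eta,\eta'\in\Theta.$$

**Definition 2 (Conditions on the loss).** A loss $\ell:\mathcal Z\times\Theta\to\mathbb R$, where $\mathcal Z\supseteq V$, is *$\gamma$-strongly convex and $\beta$-smooth* if, for all $z,z'\in\mathcal Z$ and $\theta,\theta'\in\Theta$,

$$\ell(z,\theta')\ge\ell(z,\theta)+\langle\nabla_\theta\ell(z,\theta),\theta'-\theta\rangle+\tfrac\gamma2\|\theta'-\theta\|^2,\tag{B1}$$

$$\|\nabla_\theta\ell(z,\theta)-\nabla_\theta\ell(z',\theta)\|\le\beta\|z-z'\|.\tag{B2}$$

## 3 Repeated Robust Risk Minimization Algorithm

Given $\theta_t$, the algorithm solves

$$\min_{x\in X}F_{\theta_t}(x),\qquad\text{where }F_\eta(x)=\mathbb E_{\hat{\mathbb P}(\eta)}[g(\tilde v,x)].\tag{RRMP}$$

The next iterate $\theta_{t+1}=G(\theta_t)$ is the $\theta$-component of the minimizer. A decision $\theta$ is *robust performatively stable* if it is the $\theta$-component of a minimizer of $F_\theta$.

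### 3.1 Models and Their Objectives

The theorem in [7] concerns the following three objectives, introduced there to reformulate or approximate the worst-case risk over a ball of radius $\rho$. Their derivation plays no role in the proof.

**Model 1 (Tikhonov regularization).** Here $X=\Theta$, and the loss is an $L$-Lipschitz function of a quadratic in $\theta$. The integrand is

$$g(v,\theta)=\ell(v,\theta)+\rho L(\|\theta\|^2+1).$$

**Model 2 (Smoothed maximum of quadratics).** Here $X=\Theta$, and the scenarios are symmetric matrices $Z$. The loss is $\max_jQ_j$, where

$$Q_j(Z,\theta)=\langle\Gamma_j(\theta),Z\rangle,\qquad
\Gamma_j(\theta)=\begin{bmatrix}a_j(\theta)a_j(\theta)^\top&b_j(\theta)\\ b_j(\theta)^\top&c_j(\theta)\end{bmatrix}.$$

The maps $a_j(\theta)=\bar a_j+\bar A_j\theta$, $b_j$ and $c_j$ are affine. The exponential conic program of [7] minimizes the expectation of

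$$g(Z,\theta)=\operatorname{lse}_jQ_j(Z,\theta)+\operatorname{lse}_j\big(\rho\|a_j(\theta)\|^2+\rho c_j(\theta)\big).$$

**Model 3 (Convex-concave loss).** Here $\mathcal Z$ is closed and convex, and $\ell(\cdot,\theta)$ is concave and upper semicontinuous. The variable is $x=(\theta,\lambda)\in X=\Theta\times\mathbb R_+$, and

$$g(v,x)=\sup_{z\in\mathcal Z}\phi(z,v,x),\qquad
\phi(z,v,x)=\ell(z,\theta)-\lambda\|z-v\|^2+\rho^2\lambda+\tau\lambda^2.$$

### 3.2 Convergence Analysis

The assumptions are as follows.

- **(A1)** In Model 1, (B1) and (B2) hold, and $\gamma+2\rho L>0$.
- **(A2)** In Model 2, $\rho>0$ and $\alpha:=2\min_j\lambda_{\min}(\bar A_j^\top\bar A_j)>0$. The sets $\Theta$ and $V$ are bounded, and each $Q_j(Z,\cdot)$ is convex for $Z\in V$.
- **(A3)** In Model 3, (B1) and (B2) hold, $\gamma,\tau>0$, and $\mathcal Z$ has diameter $D<\infty$.

Convexity of the pieces $Q_j$ is not listed in (A2) of [7], but the proof there uses it [7, Corollary E.1]. Section 4.2 shows that the theorem is false without it.

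As in [7, Lemma E.1], let $k_1,k_2,k_3$ be finite bounds on $\|Z\|$, $\|\Gamma_j(\theta)\|$ and $\|\partial_{\theta_i}\Gamma_j(\theta)\|$, uniformly over $Z\in V$, $\theta\in\Theta$, $i\in[d]$ and $j\in[J]$. Define $m$ and $B$ by the table.

| Model | $m$ | $B$ | Numerator of $\kappa$ in [7] |
|---|---|---|---|
| 1 | $\gamma+2\rho L$ | $\beta$ | $\beta$ |
| 2 | $\rho\alpha$ | $\sqrt d\,k_3(1+k_1k_2/\mu)$ | $Jd\,k_3(1+k_1k_2/\mu)$ |
| 3 | $\min\{\gamma,2\tau\}$ | $\max\{\beta,2D\}$ | $\beta+4D$ |

**Theorem 1.** *Consider Model 1, 2 or 3 under (A1), (A2) or (A3), respectively. Let $\hat{\mathbb P}$ be $\epsilon$-sensitive, and put $\kappa=B/m$. Then each $F_\eta$ has a unique minimizer, and the following hold.*

*(a) For all $\eta,\eta'\in\Theta$, we have $\|G(\eta)-G(\eta')\|\le\epsilon\kappa\|\eta-\eta'\|$.*

*(b) If $\epsilon\kappa<1$, there is exactly one robust performatively stable point $\theta_{\rm RPS}$, and the iterates converge to it linearly. For every $\Delta>0$,*

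$$\|\theta_t-\theta_{\rm RPS}\|\le\Delta\qquad\text{whenever}\qquad t\ge\frac1{1-\epsilon\kappa}\log\frac{\|\theta_0-\theta_{\rm RPS}\|}{\Delta}.$$

The constants in [7] have the same denominators $m$ and numerators at least $B$, so this statement contains [7, Theorem 1]. The complete proof is in Appendices A and B.

## 4 Examples

### 4.1 A Kink at the Minimizer

In Model 3, take $\mathcal Z=\Theta=[-1,1]$, $\ell(z,\theta)=z\theta+\theta^2/2$ and $\rho=2$. Since $|z-v|\le\rho$,

$$g(v,(\theta,\lambda))\ge|\theta|+\theta^2/2+\tau\lambda^2,$$

with equality when $\lambda=0$. Every $F_\eta$ is thus minimized at $(0,0)$ and is not differentiable there. The differentiability asserted in [7, Lemma E.3] fails at the point where that proof uses it, because the inner maximizer need not be unique when $\lambda=0$. Our proof covers this case.

### 4.2 Nonconvex Pieces

In Model 2, take $\Theta=[-1,1]$, $a_1(\theta)=(\theta,0)$, $a_2(\theta)=(0,2\theta)$, $b_j=0$ and $c_j=0$. Let $Z=\operatorname{diag}(1,-1,0)$ be the only scenario, so that $\epsilon=0$. Then $Q_1=\theta^2$ and $Q_2=-4\theta^2$. Their maximum is convex, and all of (A2) holds except convexity of $Q_2$.

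The objective is even and equals $2\mu\log2+\frac12(5\rho-3)\theta^2+O(\theta^4)$ near zero. For $\rho<3/5$, it therefore has at least two minimizers, and each is a stable point.

## 5 Concluding Remarks

In all three models, convergence follows from strong convexity and one subgradient that is Lipschitz in the data. Comparing objectives at the midpoint lets us choose that subgradient freely. The same route is available for other strongly convex robust objectives whenever the gradient at a suitably chosen worst case is Lipschitz in the data.

## Appendix A: Auxiliary Lemmas

The first lemma is standard.

**Lemma A.1 (Quadratic growth).** *If $x$ minimizes an $m$-strongly convex function $f$ on a convex set, then $f(y)\ge f(x)+\frac m2\|y-x\|^2$ for every $y$ in that set.*

*Proof.* For $0<t<1$,

$$f(x)\le f(x+t(y-x))\le(1-t)f(x)+tf(y)-\tfrac m2t(1-t)\|y-x\|^2.$$

Subtract $f(x)$, divide by $t$, and let $t\downarrow0$. ∎

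**Lemma A.2 (Midpoint comparison).** *Let $X\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $m>0$. Suppose that $g:V\times X\to\mathbb R$ and $s:V\times X\to\mathbb R^n$ satisfy, for all $v,v'\in V$ and $x,y\in X$,*

$$g(v,x)\ge g(v,y)+\langle s(v,y),x-y\rangle+\tfrac m2\|x-y\|^2,\tag{C1}$$

$$\|s(v,y)-s(v',y)\|\le B\|v-v'\|.\tag{C2}$$

*Then, for finitely supported distributions $\mathbb P,\mathbb P'$ on $V$, the functions $\mathbb E_{\mathbb P}g(\tilde v,\cdot)$ and $\mathbb E_{\mathbb P'}g(\tilde v,\cdot)$ have unique minimizers $x,x'$ on $X$, and*

$$\|x-x'\|\le\frac Bm\,W_1(\mathbb P,\mathbb P').$$

*Proof.* Put $F=\mathbb E_{\mathbb P}g(\tilde v,\cdot)$, $S=\mathbb E_{\mathbb P}s(\tilde v,\cdot)$ and $S'=\mathbb E_{\mathbb P'}s(\tilde v,\cdot)$. Averaging (C1) gives

$$F(u)\ge F(y)+\langle S(y),u-y\rangle+\tfrac m2\|u-y\|^2\qquad(u,y\in X),\tag{1}$$

with equality when $y=u$. Thus $F$ is the pointwise maximum over $y$ of these quadratics in $u$. It is therefore lower semicontinuous, coercive and $m$-strongly convex, and has a unique minimizer $x$.

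Take $u=x$ in (1), add the inequality of Lemma A.1, and do the same for $\mathbb P'$. For every $y\in X$, we obtain

$$\langle S(y),y-x\rangle\ge m\|y-x\|^2,\qquad\langle S'(y),y-x'\rangle\ge m\|y-x'\|^2.$$

Now choose $y=(x+x')/2$. With $h=(x'-x)/2$, we have $y-x=h$ and $y-x'=-h$, so the two inequalities add to

$$\langle S(y)-S'(y),h\rangle\ge2m\|h\|^2.$$

By Cauchy–Schwarz and (C2), every coupling $(\tilde v,\tilde v')$ of $\mathbb P$ and $\mathbb P'$ satisfies

$$m\|x-x'\|\le\|S(y)-S'(y)\|\le\mathbb E\|s(\tilde v,y)-s(\tilde v',y)\|\le B\,\mathbb E\|\tilde v-\tilde v'\|.$$

Take the infimum over couplings. ∎

## Appendix B: Deferred Proofs Related to Convergence

For each model, we exhibit a map $s$ satisfying (C1) and (C2) with the tabulated $m$ and $B$.

### B.1 Model 1

Take $s(v,\theta)=\nabla_\theta\ell(v,\theta)+2\rho L\theta$. Then (C1) follows from (B1) by expanding the square, and (C2) is (B2).

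### B.2 Model 2

The integrand is smooth, so take $s=\nabla_\theta g$.

*Condition (C1).* Move the quadratic inside the second log-sum-exp:

$$g(Z,\theta)-\tfrac{\rho\alpha}2\|\theta\|^2=\operatorname{lse}_jQ_j(Z,\theta)+\operatorname{lse}_j\Big(\rho\|a_j(\theta)\|^2+\rho c_j(\theta)-\tfrac{\rho\alpha}2\|\theta\|^2\Big).$$

Every argument on the right is convex in $\theta$, by (A2) and $\bar A_j^\top\bar A_j\succeq\frac\alpha2I$. Hence the right side is convex, and its tangent inequality is (C1).

*Condition (C2).* Fix $\theta$ and $i\in[d]$, and write $\dot\Gamma_j=\partial_{\theta_i}\Gamma_j(\theta)$. Up to a term independent of $Z$, the $i$th coordinate of $s$ is

$$\sum_jw_j(Z)\langle\dot\Gamma_j,Z\rangle,\qquad w_j(Z)=\frac{e^{\langle\Gamma_j,Z\rangle/\mu}}{\sum_ke^{\langle\Gamma_k,Z\rangle/\mu}}.$$

Regard $j$ as a random index with law $w(Z)$. The derivative of this sum with respect to $Z$, in a unit direction $H$, is

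$$\mathbb E_w\langle\dot\Gamma_j,H\rangle+\frac1\mu\operatorname{Cov}_w\big(\langle\Gamma_j,H\rangle,\langle\dot\Gamma_j,Z\rangle\big).$$

On the ball $\|Z\|\le k_1$, the three inner products have absolute values at most $k_3$, $k_2$ and $k_1k_3$. By Cauchy–Schwarz, the derivative has absolute value at most $k_3+k_1k_2k_3/\mu=B/\sqrt d$. The ball is convex and contains $V$. Each of the $d$ coordinates of $s$ is therefore $B/\sqrt d$-Lipschitz on $V$, which gives (C2).

### B.3 Model 3

Fix $y=(\theta,\lambda)\in X$. For each $v\in V$, choose a maximizer $z_v$ of the upper semicontinuous function $\phi(\cdot,v,y)$ on the compact set $\mathcal Z$. If $\lambda=0$, this function does not depend on $v$, and we choose the same maximizer for all $v$. Take the gradient of $\phi$ with $z_v$ held fixed:

$$s(v,y)=\big(\nabla_\theta\ell(z_v,\theta),\ \rho^2+2\tau\lambda-\|z_v-v\|^2\big).$$

*Condition (C1).* By (B1) and expansion of the quadratic in the multiplier,

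$$g(v,x)\ge\phi(z_v,v,x)\ge\phi(z_v,v,y)+\langle s(v,y),x-y\rangle+\tfrac m2\|x-y\|^2.$$

Since $\phi(z_v,v,y)=g(v,y)$, this is (C1).

*Condition (C2).* Write $z=z_v$ and $z'=z_{v'}$. We first show that

$$\|z-z'\|^2\le\langle z-z',v-v'\rangle.\tag{2}$$

If $\lambda=0$, then $z=z'$. If $\lambda>0$, apply Lemma A.1 to the $2\lambda$-strongly convex functions $-\phi(\cdot,v,y)$ and $-\phi(\cdot,v',y)$, each at the minimizer of the other. On adding, the loss terms cancel and leave

$$2\lambda\|z-z'\|^2\le\lambda\big(\|z'-v\|^2-\|z-v\|^2+\|z-v'\|^2-\|z'-v'\|^2\big)=2\lambda\langle z-z',v-v'\rangle.$$

This proves (2).

Put $p=\|z-z'\|$ and $q=\|(z-v)-(z'-v')\|$. Expanding $q^2$ and using (2) gives $p^2+q^2\le\|v-v'\|^2$. The first components of $s(v,y)$ and $s(v',y)$ differ by at most $\beta p$. The second components differ by at most $(\|z-v\|+\|z'-v'\|)\,q\le2Dq$. Therefore

$$\|s(v,y)-s(v',y)\|^2\le\beta^2p^2+4D^2q^2\le\max\{\beta,2D\}^2\,\|v-v'\|^2.$$

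### B.4 Proof of Theorem 1

By Sections B.1–B.3 and Lemma A.2, each $F_\eta$ has a unique minimizer $x_\eta$, and

$$\|G(\eta)-G(\eta')\|\le\|x_\eta-x_{\eta'}\|\le\kappa\,W_1(\hat{\mathbb P}(\eta),\hat{\mathbb P}(\eta'))\le\epsilon\kappa\|\eta-\eta'\|.$$

This proves (a).

For (b), the stable points are exactly the fixed points of $G$. A contraction of a nonempty complete metric space has exactly one fixed point [2]. This applies to $G:\Theta\to\Theta$ when $\epsilon\kappa<1$. Iterating (a) gives

$$\|\theta_t-\theta_{\rm RPS}\|\le(\epsilon\kappa)^t\|\theta_0-\theta_{\rm RPS}\|\le e^{-(1-\epsilon\kappa)t}\|\theta_0-\theta_{\rm RPS}\|,$$

which is at most $\Delta$ for the stated values of $t$. ∎
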